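\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\allowdisplaybreaks

\title{Testing parametric models in linear-directional regression\\ when the dimension grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel goodness-of-fit statistic for regression on the $q$-sphere is studied when the dimension, the design and the number of parameters change with the sample size $n$. For the local constant fit, its law under the null hypothesis and local alternatives is approximated by that of a Gaussian quadratic form, and the wild bootstrap is consistent. No design density or smoothness is required, and the condition on the bandwidth $h$ reduces to $nh^q\to\infty$ in the classical setting. For the von Mises kernel, a uniform design and a simple hypothesis, this condition is made explicit and is shown to be necessary. In that case a normal limit is attainable if and only if $q=o(\log^2n)$. The test of no effect is valid up to $q=o(n)$, with the local power of the $F$ test against linear deviations.
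\end{abstract}

\section{Introduction}

Directional predictors often have a large dimension. A document, for instance, can be coded as a unit vector with one coordinate per word. \cite{GP2016} proposed a goodness-of-fit test for parametric regression of a scalar on such a predictor, in the line of \cite{HM1993} and \cite{Alcala1999}, and applied it to $n=8121$ texts on a sphere of dimension $q=1507$. Their main theorem states a normal limit under local alternatives. It assumes that $q$ is fixed, that the design has a smooth positive density, and that $h\to0$ and $nh^q\to\infty$. The last two requirements can only hold together if $q=o(\log n)$.

Such assumptions have since been relaxed for other statistics. \cite{KZ2024} treat the $U$-statistic of \cite{Zheng1996} under singular designs in fixed dimension. \cite{TZ2022} show that the wild bootstrap for the integrated conditional moment test fails in diverging dimension, and they and \cite{Hu2026} construct replacements. \cite{Liu2026} allow a varying dimension and kernel in a $U$-statistic based on sample splitting. Dimension-free approximations of degenerate $U$-statistics by Gaussian quadratic forms are given by \cite{WX2022} and \cite{Huang2023}. On high-dimensional spheres, \cite{Cutting2017} and \cite{Ebner2025} study tests of uniformity. None of these statistics divides by a kernel density estimate, as that of \cite{GP2016} does. This denominator is the main difficulty, since in large dimension it has heavy-tailed regimes of its own \citep{BM2024}.

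This paper obtains the limit law of the original statistic with no explicit restriction on $q$. The new tool is a bound for the effect of the denominator, in the Schatten $4$-norm, that holds for every design, kernel, bandwidth and dimension. The notation is set in Section~\ref{sec:reg}. The limit theorem and the consistency of the bootstrap are given in Section~\ref{sec:gof}, where the centering of the original theorem is also shown to fail for $q\geq4$. The sharpness of the bandwidth condition and the power in high dimension are studied in Section~\ref{sec:vm}. The results in growing dimension concern the local constant fit, which is the one used in the text application; the local linear fit is covered for fixed $q$ only. Two appendices contain the proofs and the technical lemmas.

\section{Kernel regression on a sphere of arbitrary dimension}
\label{sec:reg}

Let $\Omega_q$ be the unit sphere of $\mathbb{R}^{q+1}$, with surface measure and area both written $\omega_q$. The data $(X_i,Y_i)\in\Omega_q\times\mathbb{R}$, $1\leq i\leq n$, $n\geq2$, are independent copies of $(X,Y)$, where $Y=m(X)+e$, $\E[e|X]=0$ and $\sigma^2(X)=\E[e^2|X]$. Every object may depend on $n$, except for the positive constants $c$ and $C$.
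\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*},series=ass]
\item $\sigma^2(X)\geq c$ and $\E[e^4|X]\leq C$.\label{A1}
\item $L\geq0$ is bounded and measurable, and a constant $c_{h,q}$ makes $L_h(x,y)=c_{h,q}L((1-x^Ty)/h^2)$ a density in $x$. The weight $w:\Omega_q\to[0,1]$ is measurable.\label{A2}
\end{enumerate}
The density estimator is $\hat f_h(x)=n^{-1}\sum_iL_h(x,X_i)$, and the regression estimator of order $p$ is $\sum_iW_n^p(x,X_i)Y_i$. For $p=0$, $W_n^0(x,X_i)=L_h(x,X_i)/(n\hat f_h(x))$, with $0/0=0$. For $p=1$, the estimator is the intercept in the least squares regression, with weights $L_h(x,X_i)$, of $Y_i$ on the projection of $X_i$ onto the tangent space at $x$.

Even if $X$ has no density, $f_h(x)=\E L_h(x,X)$ is a density. Set
\[
dQ=f_h\,d\omega_q,\qquad \xi_i(x)=\frac{L_h(x,X_i)}{f_h(x)},\qquad S=\sum_{i=1}^n\xi_i,\qquad D(x)=\E\xi_1(x)^2 .
\]
Then $\E\xi_i(x)=1$ for $Q$-almost all $x$, and $\int\xi_i\,dQ=1$ almost surely. The concentration of the kernel is measured by
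\[
\Delta_n=\int D^2\,dQ+\E\Big(\int\xi_1^2\,dQ\Big)^2\geq2,
\]
which is of order $h^{-2q}$ in the classical setting.

For a function $\gamma$ on $\Omega_q$, write $|\gamma|_k=(\E|\gamma(X)|^k)^{1/k}$ and $\bar\gamma(x)=\E[\xi_1(x)\gamma(X_1)]$. By Jensen's inequality, $\int|\bar\gamma|^k\,dQ\leq|\gamma|_k^k$. The Euclidean norm is $|\cdot|$. The norm of $\mathbb{H}=L^2(w\,dQ)$ and the operator norm are $\|\cdot\|$. For an operator $B$, $\|B\|_2$ is the Hilbert--Schmidt norm and $\|B\|_4=\|B^*B\|_2^{1/2}$. Recall that $\|B\|\leq\|B\|_4$ and $\|B_1^*B_2\|_2\leq\|B_1\|_4\|B_2\|_4$.

\section{Goodness-of-fit test in arbitrary dimension}
\label{sec:gof}

The hypothesis $H_0:m\in\{m_\theta:\theta\in\Theta\}$ is tested with
\[
T_n=\int\Big(\sum_{i=1}^nW_n^p(x,X_i)\hat e_i\Big)^2\hat f_h(x)w(x)\,\omega_q(dx),\qquad \hat e_i=Y_i-m_{\hat\theta}(X_i),
\]
where $p=0$ unless otherwise stated. The alternatives are $H_{1P}:m=m_{\theta_0}+g$, and $g\equiv0$ gives $H_0$.

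The parametric fit is described by two functions $\phi,\psi:\Omega_q\to\mathbb{R}^s$, $s\geq1$. Typically $\phi$ is the gradient of $m_\theta$ at $\theta_0$ and $\psi(X)e$ is the influence function of $\hat\theta$. Let $\Phi$ and $\Psi$ be the $n\times s$ matrices with rows $\phi(X_i)^T$ and $\psi(X_i)^T$. Let $\be$, $\bg$ and $\bd$ be the vectors with entries $e_i$, $g(X_i)$ and $m_{\hat\theta}(X_i)-m_{\theta_0}(X_i)$. Put $\zeta_i=\xi_i-\psi(X_i)^T\bar\phi\in\mathbb{H}$, let $\Sigma_n$ be the covariance operator of $e_1\zeta_1$, and define
\[
\nu_n=\|\Sigma_n\|_2,\quad \mu_n=\sqrt n\,\bar g,\quad b_n=\tr\Sigma_n+\beta_n,\quad
\beta_n=\E\int\sigma^2(X_1)\xi_1^2\Big(\frac nS-1\Big)w\,dQ .
\]
\begin{enumerate}[resume*=ass]
\item $|u^T\phi|_4+|u^T\psi|_4\leq C$ for all unit vectors $u$, and $\E\|\psi(X)^T\bar\phi\|^4\leq C\Delta_n$.\label{A3}
\item $\bd=n^{-1}\Phi\Psi^T\be+\Phi\alpha+\br$, for random vectors with $s|\Phi\alpha|^2+(s+\nu_n)|\br|^2=\oP(\nu_n)$.\label{A4}
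\item $\Delta_n<\infty$ and $s^2\Delta_n=o(n\nu_n^2)$.\label{A5}
\item $\Delta_n^{1/2}|g|_4^2=o(\nu_n+\|\mu_n\|^2)$.\label{A6}
\end{enumerate}
Assumption \ref{A5} is the bandwidth condition. For a simple hypothesis, \ref{A3}--\ref{A4} hold with $s=1$ and $\phi=\psi=0$. If $s$ is bounded, the second part of \ref{A3} follows from the first. If $\nu_n\to\infty$, any $\sqrt n$-consistent estimator in a fixed continuously differentiable model satisfies \ref{A4} with $\psi=0$.

\begin{theo}[Limit distribution of $T_n$]
\label{th:main}
Assume $H_{1P}$ and \ref{A1}--\ref{A6}, and let $G_n\sim\mathcal{N}(0,\Sigma_n)$ in $\mathbb{H}$.
\begin{enumerate}[label=\roman*.]
\item If $\|\mu_n\|^2=O(\nu_n)$, then
\begin{equation}
\sup_{t\in\mathbb{R}}\big|\Prob\{nT_n-b_n\leq t\}-\Prob\{\|G_n+\mu_n\|^2-\tr\Sigma_n\leq t\}\big|\to0.\label{approx}
\end{equation}
\item If $\|\mu_n\|^2/\nu_n\to\delta<\infty$ and $\|\Sigma_n\|=o(\nu_n)$, then $(nT_n-b_n)/\nu_n\stackrel{d}{\to}\mathcal{N}(\delta,2)$. Under $H_0$, the condition $\|\Sigma_n\|=o(\nu_n)$ is also necessary for this limit.
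\item If $\|\mu_n\|^2/\nu_n\to\infty$, then $(nT_n-b_n)/\|\mu_n\|^2\to1$ in probability.
\end{enumerate}
\end{theo}

The theorem does not require $h\to0$, and $\nu_n$ may diverge, stay bounded or vanish. Its form in fixed dimension uses the density $L_0(u)\propto L(|u|^2/2)$ on $\mathbb{R}^q$.

\begin{coro}[Fixed dimension]
\label{co:fixed}
Assume \ref{A1}--\ref{A2}, with $q$, $L$, $w$, $\sigma$, $\theta_0$, the model and the law of $X$ fixed and $\int w\,d\omega_q>0$. Let $X$ have a density $f$ bounded away from $0$ and $\infty$, and let $L$ be continuous with exponential decay. Suppose that $\partial m_\theta(x)/\partial\theta$ is jointly continuous for $\theta$ near $\theta_0$, that $\hat\theta-\theta_0=\OP(n^{-1/2})$, and that $h\to0$ and $nh^q\to\infty$. If $g=c_ng_0$, with $|g_0|_4<\infty$ and $c_n^2nh^{q/2}\to\delta<\infty$, then, taking $\psi=0$,
\[
h^{q/2}(nT_n-b_n)\stackrel{d}{\to}\mathcal{N}\Big(\delta\int g_0^2fw\,d\omega_q,\ 2\int_{\mathbb{R}^q}(L_0*L_0)^2\int\sigma^4w^2\,d\omega_q\Big).
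\]
The left side diverges if $\delta=\infty$ and $\int g_0^2w\,d\omega_q>0$. If $f$ is continuous and $nh^q/\log n\to\infty$, the same holds for $p=1$, with $b_n$ replaced by $n\sum_i\sigma^2(X_i)\int W_n^1(\cdot,X_i)^2\hat f_hw\,d\omega_q$.
\end{coro}

The variance is that of Theorem~1 in \cite{GP2016}, obtained for $p=0$ with $f$, $\sigma$ and $g_0$ not even continuous. That theorem centers $nT_n$ at $b_n^0=h^{-q}\int L_0^2\int\sigma^2w\,d\omega_q$. Because of the curvature of the sphere, this centering cannot be kept in general.

\begin{prop}[Closed-form centering]
\label{pr:center}
In Corollary~\ref{co:fixed}, let $p=0$ and $nh^{3q/2}\to\infty$. If $q\leq3$ and $f,\sigma^2$ are twice continuously differentiable, then $h^{q/2}(b_n-b_n^0)\to0$. If $L(r)=e^{-r}$, $f$ is uniform and $\sigma\equiv w\equiv1$, then $h^{q/2}(b_n-b_n^0)$ tends to $1/4$ for $q=4$ and to $\infty$ for $q\geq5$.
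\end{prop}

\subsection{Bootstrap calibration}

Neither $b_n$ nor $\Sigma_n$ has to be computed in practice. Let $V_1,\ldots,V_n$ be independent of the data and iid from a fixed law with mean $0$, variance $1$ and finite fourth moment. Set $e_i^*=\hat e_iV_i$ and $Y_i^*=m_{\hat\theta}(X_i)+e_i^*$, and compute $\hat\theta^*$ and $T_n^*$ from the pairs $(X_i,Y_i^*)$. Write $\Prob^*$ for the probability given the data.
\begin{enumerate}[resume*=ass]
\item $s^4=O(n)$. Under the joint law of the data and the $V_i$, \ref{A4} holds with $\be^*$ in place of $\be$ and $(m_{\hat\theta^*}(X_i)-m_{\hat\theta}(X_i))_i$ in place of $\bd$.\label{A7}
\end{enumerate}

\begin{theo}[Bootstrap consistency]
\label{th:boot}
Assume $H_{1P}$ and \ref{A1}--\ref{A7}. If $\|\mu_n\|^2=O(\nu_n)$, then
\[
\sup_{t\in\mathbb{R}}\big|\Prob^*\{nT_n^*-b_n\leq t\}-\Prob\{\|G_n\|^2-\tr\Sigma_n\leq t\}\big|\to0
\]
in probability. If $\|\mu_n\|^2/\nu_n\to\infty$, the $p$-value $\Prob^*\{T_n^*\geq T_n\}$ tends to zero in probability.
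\end{theo}

\section{The von Mises kernel in growing dimension}
\label{sec:vm}

In this section $L(r)=e^{-r}$, $X$ is uniform and $\sigma\equiv w\equiv1$. The natural parameter is $a=1/(qh^2)$. Define
\begin{gather*}
z(a)=\tfrac12+\big(a^2+\tfrac14\big)^{1/2},\qquad \ell(a)=z(a)-1-\tfrac12\log z(a),\\
\Xi(a)=2\ell(2a)-\max_{|t|<1}\big\{2\ell\big(a\sqrt{2+2t}\big)+\tfrac12\log(1-t^2)\big\}.
\end{gather*}

\begin{theo}[Exact range of validity]
\label{th:sharp}
Let a simple $H_0$ hold, with $s=1$ and $\phi=\psi=0$. For arbitrary sequences $q$ and $h$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item \eqref{approx} holds for all errors of unit conditional variance that satisfy \ref{A1};
\item \eqref{approx} holds for both standard normal and Rademacher errors independent of $X$;
\item \ref{A5} holds;
\item $\log n-q\,\Xi\big(1/(qh^2)\big)\to\infty$.
\end{enumerate}
Moreover, bandwidths such that $(nT_n-b_n)/\nu_n\stackrel{d}{\to}\mathcal{N}(0,2)$ for all the errors in i exist if and only if $q=o(\log^2n)$.
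\end{theo}

Since $\Xi(a)=\frac12\log a+O(1)$ as $a\to\infty$, condition \textit{iv} is $nh^q\to\infty$ when $q$ is fixed. Since $\Xi(a)\sim2a^2$ as $a\to0$, the critical bandwidth satisfies $h^4\sim2/(q\log n)$ when $q/\log n\to\infty$. At that bandwidth $nh^q\to0$.

The restriction $q=o(\log^2n)$ comes from the constant eigenfunction of $\Sigma_n$, which disappears when an intercept is fitted. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$.

\begin{coro}[Local power in high dimension]
\label{co:power}
Assume \ref{A1} and $q\to\infty$. Let the model consist of the polynomials of degree less than $j$, fitted by least squares, and let $\phi=\psi$ be an orthonormal basis of it. Let $g$ be a spherical harmonic of fixed degree $k\geq j$, with $n|g|_2^2N_k^{-1/2}\to\delta<\infty$. Then \ref{A3}--\ref{A7} hold in the two following cases.
\begin{enumerate}[label=\roman*.]
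\item If $j=k\in\{1,2\}$, $h\asymp q^{-1/4}$ and $q^{3k-2}=o(n)$, then $(nT_n-b_n)/\nu_n\stackrel{d}{\to}\mathcal{N}(\delta,2)$.
\item If $j=1$, $q^{-3}h^{-8}\to t\in(0,\infty)$ and $\limsup2\sqrt{tq}/\log n<1$, then
\[
\frac{nT_n-b_n}{\nu_n}\stackrel{d}{\to}\mathcal{N}\bigg(\delta\Big\{\frac{t^k}{k!\,(e^t-1)}\Big\}^{1/2},\,2\bigg).
\]
\end{enumerate}
\end{coro}

Under normal errors, the $F$ statistic for the harmonics of degree $k$ satisfies $N_k^{1/2}(F-1)\stackrel{d}{\to}\mathcal{N}(\delta,2)$. In case \textit{i} the bootstrap test therefore has the local power of this $F$ test, for the hypothesis of no effect when $q=o(n)$ and for the full linear model when $q^4=o(n)$. In case \textit{ii} one bandwidth, of order $q^{-3/8}$, attains the rate of the $F$ test for all fixed degrees at once. A related dependence of power on the degree of the deviation is described by \cite{YZ2023} for two-sample kernel tests.

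\appendix
\section{Proofs of the main results}

The index $n$ is dropped from $\Delta_n,\nu_n,\mu_n,\Sigma_n$, and integrals without a measure are taken with respect to $Q$. Put $\epsilon=(\Delta/n)^{1/2}$ and $\tau=\nu+\|\mu\|^2$, so that \ref{A5} reads $s\epsilon=o(\nu)$. Define operators from $\mathbb{R}^n$ to $\mathbb{H}$ by
\[
A\bu=S^{-1/2}\sum_iu_i\xi_i,\qquad \tilde A\bu=n^{-1/2}\sum_iu_i\xi_i,\qquad F\bu=n^{-1/2}\bar\phi^T\Psi^T\bu .
\]
Let $R=A-\tilde A$, $B=A-F$, $\tilde B=\tilde A-F$, $M=B^*B$, $\tilde M=\tilde B^*\tilde B$ and $\Lambda=\diag(\sigma^2(X_i))$. Then $nT_n=\|A\hat\be\|^2$. Also $\|A\|\leq1$, because $(\sum_iu_i\xi_i)^2\leq S\sum_iu_i^2\xi_i$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textit{Preliminary orders.} By \ref{A3}, $\E\|\zeta_1\|^4\leq C\Delta$. By \ref{A3} and \eqref{contr} below, $\|\Sigma\|\leq C$. Hence $\nu^2\leq C\tr\Sigma\leq C\Delta^{1/2}$, and \ref{A5} gives $s^2=o(n)$ and $\nu=o(\sqrt n)$. The matrix $n^{-1}\Phi^T\Phi$ differs from its mean by $\OP(s/\sqrt n)$ in $\|\cdot\|_2$, and likewise for $\Psi$. So $\|\Phi\|,\|\Psi\|=\OP(\sqrt n)$ and $\|F\|,\|B\|=\OP(1)$.

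Next, $\tilde M_{ij}=\langle\zeta_i,\zeta_j\rangle/n$ and $\nu^2=\E[e_1^2e_2^2\langle\zeta_1,\zeta_2\rangle^2]$. Thus $\E\sum_i\tilde M_{ii}^2\leq C\epsilon^2$ and $\E\|\tilde B\|_4^4\leq C(\nu^2+\epsilon^2)$. Since $B=\tilde B+R$, part \textit{i} of Lemma~\ref{le:den} yields
\begin{equation}
\|R\|_4^2=\OP(\epsilon),\qquad \|B\|_4^2+\|\tilde B\|_4^2=\OP(\nu),\qquad \sum_i(M_{ii}^2+\tilde M_{ii}^2)=\OP(\epsilon^2).\label{orders}
\end{equation}

\textit{Estimation effect.} By \ref{A4} and $\hat\be=\be+\bg-\bd$, one has $A\hat\be=B\be+\mu+\rho_1+\rho_2-A\br$, where
\[
\rho_1=A\bg-\mu,\qquad \rho_2=-(A\Phi-\sqrt n\,\bar\phi^T)\,n^{-1}\Psi^T\be-A\Phi\alpha .
\]
Part \textit{ii} of Lemma~\ref{le:den} and \ref{A6} give $\|\rho_1\|^2=\oP(\tau)$. The same part gives
\begin{equation}
\|A\Phi-\sqrt n\,\bar\phi^T\|_2^2=\OP(s\Delta^{1/2}).\label{Aphi}
\end{equation}
Given the design, $n^{-1}\Psi^T\be$ is centered with covariance of norm $\OP(1/n)$. Therefore $s\|\rho_2\|^2=\OP(s^2\epsilon/\sqrt n)+\oP(\nu)=\oP(\nu)$, and $\|\rho_1+\rho_2-A\br\|^2=\oP(\tau)$.

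It remains to bound the inner products with $B\be$. The projection of $B\be$ onto a $k$-dimensional space determined by the design has conditional mean square at most $Ck\|B\|^2=\OP(k\nu)$. The vectors $\rho_1$ and $\rho_2$ lie in such spaces, of dimensions at most $1$ and $2s$, so $\langle B\be,\rho_1+\rho_2\rangle=\oP(\tau)$. Moreover,
\[
\|A^*B\|_2\leq\|B\|_4^2+\|F\|_2\|B\|=\OP(\nu+\sqrt{s\nu}),
\]
so $|\langle B\be,A\br\rangle|\leq|A^*B\be|\,|\br|=\oP(\nu)$. In conclusion, $nT_n=\|B\be+\mu\|^2+\oP(\tau)$.

\textit{Denominator effect.} Write $\|B\be+\mu\|^2-\|\tilde B\be+\mu\|^2=\be^T(M-\tilde M)\be+2\langle R\be,\mu\rangle$. The last term is $\OP(\|R\|\|\mu\|)=\oP(\tau)$. The conditional standard deviation of the first is at most
\[
C\|M-\tilde M\|_2\leq C\|R\|_4(\|B\|_4+\|\tilde B\|_4)=\oP(\nu).
\]
Its conditional mean is $\tr(\Lambda A^*A)-\tr(\Lambda\tilde A^*\tilde A)-2\tr(\Lambda R^*F)$. The first two traces have variances at most $C\epsilon^2$, by part \textit{iii} of Lemma~\ref{le:den} and by independence respectively, and their means differ by $\beta_n$. For the third, note that $R=(1-\sqrt{S/n})A$ and $\E(1-\sqrt{S/n})^2\leq D/n$. Hence $\E|R^*\bar\phi_k|^2\leq n^{-1}\int D\bar\phi_k^2\leq C\epsilon^2$ for each coordinate $k$, and
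\[
|\tr(\Lambda R^*F)|\leq Cn^{-1/2}\|\Psi\|_2\Big(\sum_{k=1}^s|R^*\bar\phi_k|^2\Big)^{1/2}=\OP(s\epsilon)=\oP(\nu).
\]
Consequently,
\begin{equation}
nT_n=\Big\|n^{-1/2}\sum_ie_i\zeta_i+\mu\Big\|^2+\beta_n+\oP(\tau).\label{expansion}
\end{equation}

\textit{Limit law.} Let $\|\mu\|^2=O(\nu)$ and $Z_n=(\|G_n+\mu\|^2-\tr\Sigma)/\nu$. Apply Lemma~\ref{le:lind} with $\eta_i=e_i\zeta_i/\sqrt\nu$, shift $\mu/\sqrt\nu$ and $J=tI$, for which $\vartheta\leq C\epsilon/\nu\to0$. By \eqref{expansion}, the characteristic functions of $(nT_n-b_n)/\nu$ and $Z_n$ differ by $o(1)$ at each $t$. The variables $Z_n$ are tight and have variance at least $2$. A quadratic polynomial $Z$ in normal variables satisfies $\sup_t\Prob\{|Z-t|\leq y(\Var Z)^{1/2}\}\leq C\sqrt y$ \citep{CW2001}, and this extends to $L^2$ limits. So every subsequential limit of $Z_n$ has a continuous distribution function, and P\'olya's theorem gives \eqref{approx}.

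The variable $\|G_n\|^2-\tr\Sigma$ is a sum of independent centered $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma$, and $\Var\langle G_n,\mu\rangle\leq\|\Sigma\|\|\mu\|^2$. The sufficiency in \textit{ii} follows from Lyapunov's theorem. Under $H_0$, $\E Z_n^4$ is bounded and $\E Z_n^3\geq8\|\Sigma\|^3/\nu^3$, which gives the necessity. Finally, \textit{iii} follows from \eqref{expansion}, since $\|\tilde B\be\|^2-\tr\Sigma=\OP(\nu)$ and $\langle\tilde B\be,\mu\rangle=\OP(\sqrt\nu\|\mu\|)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:fixed}]
\textit{Case $p=0$.} Here $c\leq f_h\leq C$ and $\xi_i\leq Ch^{-q}$, so $\Delta\leq Ch^{-2q}$. Also,
\[
\nu^2=\int_{\Omega_q^4}L_h(x,y)L_h(y,x')L_h(x',y')L_h(y',x)\,\frac{w(x)w(x')}{f_h(x)f_h(x')}\,(\sigma^2f)(y)\,(\sigma^2f)(y')\,d\omega_q^4 .
\]
In geodesic coordinates at $x$ scaled by $h$, dominated convergence shows that the product of the four kernels has total mass $\omega_qh^{-q}\{\int_{\mathbb{R}^q}(L_0*L_0)^2+o(1)\}$. Once normalized, it is a law with uniform marginals under which the four points are at distance $\OP(h)$. Now $f_h\to f$ in $L^1$, and a bounded measurable function is an $L^1$ limit of uniformly bounded continuous ones. Hence $h^q\nu^2\to\int_{\mathbb{R}^q}(L_0*L_0)^2\int\sigma^4w^2\,d\omega_q$. Since $f_h\bar g_0\to fg_0$ in $L^2$, also $\|\mu\|^2=nc_n^2\{\int g_0^2fw\,d\omega_q+o(1)\}$.

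It follows that $nc_n^2=O(\tau)$, and that $nh^q\to\infty$ implies \ref{A5}--\ref{A6}. Take $\phi=\partial m_\theta/\partial\theta|_{\theta_0}$ and $\alpha=\hat\theta-\theta_0$. Then $|\Phi\alpha|=\OP(1)$ and $|\br|=\oP(1)$, so \ref{A3}--\ref{A4} hold. As $\|\Sigma\|\leq C=o(\nu)$, Theorem~\ref{th:main} applies.

\textit{Case $p=1$.} Let $u_i\in\mathbb{R}^q$ be the tangent projection of $X_i/h$ at $x$. Let $\hat u$ and $\Gamma$ be the mean and covariance of the $u_i$ under the weights $\xi_i/S$. For fixed $\eta>0$, partition $\Omega_q$ into cells of diameter at most $\eta h$ and area at least $c(\eta h)^q$. By Chernoff's bound and $nh^q/\log n\to\infty$, all the cell counts are $1+\oP(1)$ times their means, uniformly. The oscillation of $L(|y|^2/2)$ times a monomial of degree at most two, over a ball of radius $\eta$ at $y$, is $o(1)e^{-|y|}$ as $\eta\to0$. Letting $\eta\to0$ therefore shows that $n^{-1}\sum_iL_h(x,X_i)(1,u_i,u_iu_i^T)$ is uniformly within $\oP(1)$ of its mean. That mean tends uniformly to $f(x)(1,0,c_LI_q)$, with $c_L>0$. Thus $\varrho^2=\sup_x\hat u^T\Gamma^{-1}\hat u=\oP(1)$.

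The weights are $W_n^1(x,X_i)=(1-a_i)\xi_i/S$, where $a_i=\hat u^T\Gamma^{-1}(u_i-\hat u)$ and $\sum_i\xi_ia_i^2\leq S\varrho^2$. So the statistic is $\|A_1\hat\be\|^2/n$, where $A_1$ is $A$ with $(1-a_i)\xi_i$ in the numerator. The Cauchy--Schwarz inequality gives $\|A_1-A\|\leq\varrho$, and $\xi_i\leq Ch^{-q}$ gives $\|A_1-A\|_2^2\leq Ch^{-q}\varrho^2$. Hence $N=A_1^*A_1-A^*A$ has $\|N\|=\oP(1)$ and $\|N\|_2=\oP(\nu)$. Since $|\bd|=\OP(1)$ and $|\bg|^2=\OP(\tau)$, it follows that $\hat\be^TN\hat\be=\tr(\Lambda N)+\oP(\tau)$. The proof ends by noting that $\tr(\Lambda A^*A)=b_n+\oP(\nu)$ and that $\tr(\Lambda A_1^*A_1)$ is the stated centering.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:center}]
Insert $n/S-1=(1-S/n)+(1-S/n)^2n/S$ in $\beta_n$. By independence, the first term contributes $n^{-1}\E\int\sigma^2(X_1)\xi_1^2(1-\xi_1)w$. By symmetry, the second contributes at most $C\,\E\int(1-S/n)^2\max_i\xi_i$. Both are $O(h^{-2q}/n)$, so $h^{q/2}\beta_n\to0$.

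By Taylor's theorem and rotational symmetry,
\[
\tr\Sigma=\int L_h(x,y)^2\,\omega_q(dy)\,\Big\{\int\sigma^2w\,d\omega_q+O(h^2)\Big\},
\]
with no remainder if $f$ and $\sigma$ are constant. For $j=1,2$,
\[
\int L_h(x,y)^j\,\omega_q(dy)=c_{h,q}^jh^q\omega_{q-1}\int_0^{2/h^2}L(r)^j\{r(2-rh^2)\}^{q/2-1}dr .
\]
Expanding in $h^2$ gives $\int L_h^2\,d\omega_q=h^{-q}\{\int_{\mathbb{R}^q}L_0^2+O(h^2)\}$, and the first claim follows. For $L(r)=e^{-r}$ the expansion is $(4\pi h^2)^{-q/2}\{1+\frac3{16}q(q-2)h^2+O(h^4)\}$. With $\omega_4=8\pi^2/3$, this gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
Orders refer to the joint law. Put $\gamma=\bg-\bd$ and write $\be^*=\be'+\bu$, where $e_i'=e_iV_i$ and $u_i=\gamma_iV_i$. The errors $e_i'$ satisfy \ref{A1} with the same $\sigma$. By \ref{A4}, \eqref{orders} and $\|B\|=\OP(1)$,
\[
|\bd|^2+|\bd-\br|^2=\OP(s)+\oP(\nu/s),\qquad \max_iM_{ii}=\OP(\min(1,\epsilon)).
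\]
Use the Cauchy--Schwarz inequality for $\bg$, and for $\bd$ use these bounds and $\max_i|\psi(X_i)|^2=\OP(s\sqrt n)$. Since $s^4=O(n)$ and $\nu=o(\sqrt n)$, the result is
\begin{equation}
\sum_iM_{ii}\{g(X_i)^2+d_i^2\}=\oP(\tau),\qquad \E^*|\Psi^T\bu|^2=\sum_i|\psi(X_i)|^2\gamma_i^2=\OP(n+ns|g|_4^2).\label{bootorders}
\end{equation}
The first bound gives $\|B\bu\|^2=\oP(\tau)$. The second, with \eqref{Aphi}, shows that the bootstrap version of $\rho_2$ satisfies $s\|\rho_2^*\|^2=\oP(\tau)$. The treatment of the estimation effect in Theorem~\ref{th:main} then gives
\[
nT_n^*=\|B\be'\|^2+2\langle B\be',B\bu\rangle+\oP(\tau).
\]

\textit{Cross term.} The $\Prob^*$-variance of $\langle B\be',B\bu\rangle=\sum_{i,j}M_{ij}e_i\gamma_jV_iV_j$ is at most
\[
C\sum_{i,j}M_{ij}^2e_i^2\gamma_j^2\leq C\|B\diag(\be)\|_4^2\sum_jM_{jj}\gamma_j^2=\oP(\nu\tau).
\]
Its $\Prob^*$-mean is $y^T\bg-y^T(\bd-\br)-y^T\br$, where $y_i=M_{ii}e_i$. The first term is $\oP(\tau)$ by its variance given the design and \eqref{bootorders}. The vector $\bd-\br$ lies in the range of $\Phi$, onto which $y$ has a projection of length $\OP(\sqrt s\min(1,\epsilon))$. So the second term is $\OP(s\epsilon)+\oP(\sqrt{\epsilon\nu})$. The third is at most $|y||\br|=\oP(\epsilon)$. The cross term is thus $\oP(\tau)$, and the treatment of the denominator effect gives
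\[
nT_n^*=\|\tilde B\be'\|^2+\beta_n+\oP(\tau).
\]
If $\|\mu\|^2/\nu\to\infty$, this yields $nT_n^*-b_n=\oP(\|\mu\|^2)$, and the last claim follows from Theorem~\ref{th:main}.

\textit{Conditional law.} The device of two replicates \citep{Hoeffding1952} is used. Let $\chi^*(t)=\E^*\exp(\mathrm{i}t\|\tilde B\be'\|^2/\nu)$ and $\chi(t)=\E\exp(\mathrm{i}t\|G_n\|^2/\nu)$. By Lemma~\ref{le:lind}, $\E\chi^*(t)-\chi(t)\to0$. With an independent copy $(V_i')$ of the multipliers, the vectors $e_i(V_i\zeta_i,V_i'\zeta_i)$ have covariance $\Sigma\oplus\Sigma$. The same lemma with $J=tI\oplus(-tI)$ gives $\E|\chi^*(t)|^2-|\chi(t)|^2\to0$. Hence $\chi^*(t)-\chi(t)\to0$ in $L^2$ for every $t$, and the subsequence argument of Theorem~\ref{th:main} completes the proof.
\end{proof}

The remaining proofs use three known facts. First, a polynomial $Z$ of degree $k$ in independent normal or Rademacher variables satisfies $\E Z^4\leq9^k(\E Z^2)^2$ \citep[Chapters 9 and 11]{OD2014}. Second, the modified Bessel functions satisfy \citep{Amos1974}
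\begin{equation}
\frac{\kappa}{q/2+\sqrt{\kappa^2+(q/2+1)^2}}\leq\frac{I_{(q+1)/2}(\kappa)}{I_{(q-1)/2}(\kappa)}\leq\frac{\kappa}{q/2+\sqrt{\kappa^2+q^2/4}},\qquad q\geq1,\ \kappa>0.\label{amos}
\end{equation}
Third, in Section~\ref{sec:vm} and with $\kappa=h^{-2}=qa$, the map $\gamma\mapsto\bar\gamma$ multiplies the harmonics of degree $k$ by $\lambda_k=I_{k+(q-1)/2}(\kappa)/I_{(q-1)/2}(\kappa)$, by the Funk--Hecke formula. So $D=\sum_kN_k\lambda_k^2$ is constant and $\Delta=2D^2$. If $\psi=0$, the eigenvalues of $\Sigma$ are the $\lambda_k^2$, with multiplicities $N_k$. The $\lambda_k$ decrease, and
\begin{equation}
\lambda_k\leq a^k,\qquad \lambda_1\geq\frac a{2+a},\qquad \sum_{k\geq0}N_ky^k=\frac{1+y}{(1-y)^q}\quad(0\leq y<1).\label{spec}
\end{equation}
The inequalities follow from \eqref{amos} applied with $q,q+2,\ldots$

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Theorem~\ref{th:main} shows that \textit{iii} implies \textit{i}, which implies \textit{ii}. Lemma~\ref{le:vm} shows that \textit{iii} and \textit{iv} are equivalent.

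\textit{Necessity.} Assume \textit{ii}, and put $P=A^*A$ and $Z_n=(\be^TP\be-b_n)/\nu$. For both error laws, $Z_n$ is tight and its subsequential limits are nondegenerate with second moment $2$. Only this will be used.

Let $U_n$ and $U_n'$ be the second moments of $Z_n$ given the design, for normal and Rademacher errors respectively. Then $U_n-U_n'=2\sum_iP_{ii}^2/\nu^2\geq0$. The conditional fourth moments are at most $81U_n^2$ and $81U_n'^2$, so $U_n$ is tight by the Paley--Zygmund inequality. Take a subsequence along which $U_n$, $U_n'$ and the two versions of $Z_n$ converge jointly, to $U,U',Z,Z'$. For continuous $\varphi$ of compact support, uniform integrability carries the identity $\E[Z_n^2\varphi(U_n)]=\E[U_n\varphi(U_n)]$ to the limit. Letting $\varphi\uparrow1$ gives $\E U=\E Z^2=2$, and likewise $\E U'=2$. Hence $U=U'$, and
\[
(\tr P)^2\leq n\sum_iP_{ii}^2=\oP(n\nu^2).
\]
Also $\Var(\be^TP\be)\leq Cn$, by $\|P\|\leq1$ and part \textit{iii} of Lemma~\ref{le:den}. Since the limits are nondegenerate, $\nu=O(\sqrt n)$.

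Let $y_i=\xi_i\min(\xi_i,n)$. By rotational invariance, $\int y_i=\Upsilon(n)$, with $\Upsilon$ as in Lemma~\ref{le:vm}. Since $\xi_i^2/S\geq y_i/(n+S-\xi_i)$, the Cauchy--Schwarz inequality gives
\[
n^2\Upsilon(n)^2\leq\tr P\cdot\sum_i\int y_i(n+S-\xi_i).
\]
The last sum has mean at most $2n^2\Upsilon(n)$, so $\Upsilon(n)=o(\sqrt n\,\nu)$. Together with $\nu=O(\sqrt n)$ and part \textit{ii} of Lemma~\ref{le:vm}, this forces $D=o(\sqrt n\,\nu)$, which is \ref{A5}.

\textit{Dimension threshold.} If the normal limit holds for all the errors, the preceding argument gives \ref{A5}. Since $\|\Sigma\|=1$, Theorem~\ref{th:main} then gives $\nu\to\infty$. Suppose that $q\geq c\log^2n$ along a subsequence. By \textit{iv} and Lemma~\ref{le:vm}, $q\min(a^2,1)\leq C\log n\leq C\sqrt q$. So $qa^4=O(1)$, and \eqref{spec} gives $\nu^2\leq(1+a^4)(1-a^4)^{-q}=O(1)$, a contradiction.

Conversely, if $q=o(\log^2n)$, choose $h$ so that $qa^4=q^{-1/2}\log n\to\infty$. Then $q\Xi(a)\leq4qa^2=o(\log n)$, so \ref{A5} holds. Along subsequences with $q\to\infty$, $\nu^2\geq(q+1)\lambda_1^4\to\infty$. Along those with $q$ constant, $\kappa\to\infty$ and every $\lambda_k\to1$, so again $\nu\to\infty$. Theorem~\ref{th:main} gives the normal limit.
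\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:power}]
A harmonic $\gamma$ of degree $k$ satisfies $|\gamma|_4\leq3^{k/2}|\gamma|_2$, as is seen by evaluating its homogeneous extension at a normal vector. Moreover, $\psi(X_1)^T\bar\phi$ is the orthogonal projection of $\xi_1$ onto the model. Hence \ref{A3} holds, and
\[
\nu^2=\sum_{l\geq j}N_l\lambda_l^4,\qquad \|\Sigma\|^2\leq\nu^2/N_j=o(\nu^2),\qquad \|\mu\|^2=n\lambda_k^2|g|_2^2 .
\]
In both cases $a\to0$, so $\lambda_l\sim a^l$ by \eqref{amos}, and $N_l\sim q^l/l!$, for fixed $l$. The tails of the series are controlled by \eqref{spec}. In case \textit{i}, $a\asymp q^{-1/2}$, which gives $\nu^2\sim N_k\lambda_k^4\asymp q^{-k}$, $D=O(1)$ and $s\asymp q^{k-1}$. In case \textit{ii}, $qa^4\to t$, which gives $\nu^2\to e^t-1$, $N_k\lambda_k^4\to t^k/k!$ and $\log D\leq(1+o(1))\sqrt{tq}$, while $s=1$. In both cases \ref{A5}, \ref{A6} and $s^4=O(n)$ follow, and $\|\mu\|^2/\nu$ tends to the stated mean.

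With $\Gamma=n^{-1}\Phi^T\Phi$, least squares gives $\br=0$ and $\alpha=n^{-1}(\Gamma^{-1}-I)\Phi^T\be+n^{-1}\Gamma^{-1}\Phi^T\bg$. Since $\|\Gamma-I\|_2^2=\OP(s^2/n)$ and $\E[\phi(X)g(X)]=0$,
\[
s|\Phi\alpha|^2=\OP(s^3/n+s^2|g|_4^2)=\oP(\nu),
\]
which is \ref{A4}. In the bootstrap, $\alpha^*=n^{-1}(\Gamma^{-1}-I)\Phi^T(\be'+\bu)$. The bounds \eqref{bootorders} use only the first part of \ref{A7}, and they give $s|\Phi\alpha^*|^2=\OP(s^3/n)=\oP(\nu)$. So \ref{A7} holds, and Theorem~\ref{th:main} gives the limits.
\end{proof}

\section{Technical lemmas}

\begin{lem}[Random denominator]
\label{le:den}
Under \ref{A1}--\ref{A2}, for every design, $n\geq2$, $q$ and $h$:
\begin{enumerate}[label=\roman*.]
\item $\E\|A-\tilde A\|_4^4\leq C\Delta/n$;
\item $\E\|A(\gamma(X_i))_i-\sqrt n\,\bar\gamma\|^2\leq C\Delta^{1/2}|\gamma|_4^2$ for every function $\gamma$ with $|\gamma|_4<\infty$;
\item $\Var[\tr(\Lambda A^*A)]\leq C\min(\Delta/n,n)$.
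\end{enumerate}
\end{lem}

\begin{proof}
Three inequalities are needed. First, if the random function $u$ is independent of $X_i$, Jensen's inequality gives
\begin{equation}
\E\Big[\Big(\int\xi_iu\Big)^2\,\Big|\,u\Big]\leq\int u^2 .\label{contr}
\end{equation}
Second, let $t_i=\min(1,\xi_i/n)$. By the Cauchy--Schwarz inequality and \eqref{contr},
\[
\E\Big[\xi_2(x)\int\xi_1\xi_2\,\Big|\,X_1\Big]\leq\Big\{D(x)\int\xi_1^2\Big\}^{1/2}\leq\frac12\Big\{D(x)+\int\xi_1^2\Big\}.
\]
Multiplying by $\xi_1(x)^2$ and integrating,
\begin{equation}
\E\Big(\int\xi_1\xi_2t_1\Big)^2\leq\frac1n\E\Big[\int\xi_1^2\xi_2\int\xi_1\xi_2\Big]\leq\frac{\Delta}{2n}.\label{cycle}
\end{equation}
Third, $\E e^{-y\xi_1}\leq e^{-y+y^2D/2}$ for $y\geq0$, so $\Prob\{S<n/2\}\leq e^{-n/(8D)}\leq64D^2/n^2$. For the random set $\mathcal{B}=\{x:S(x)<n/2\}$, this gives
\begin{equation}
\E Q(\mathcal{B})\leq64\Delta/n^2,\qquad \E\int_{\mathcal{B}}S\leq32\Delta/n.\label{bad}
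\end{equation}

\textit{Proof of i.} One has $0\leq(R^*R)_{ij}\leq J_{ij}+J_{ij}'$, where $J_{ij}$ and $J_{ij}'$ are the integrals of $\xi_i\xi_j(S^{-1/2}-n^{-1/2})^2$ over $\mathcal{B}^c$ and $\mathcal{B}$. Since $J_{ij}'\leq\int_{\mathcal{B}}\xi_i\xi_j/S\leq1$,
\[
\E\sum_{i,j}J_{ij}'^2\leq\E\sum_{i,j}J_{ij}'\leq\E\int_{\mathcal{B}}S\leq32\Delta/n .
\]
On $\mathcal{B}^c$, $(S^{-1/2}-n^{-1/2})^2\leq n^{-1}\min(1,|S/n-1|)$. So $\E\sum_iJ_{ii}^2\leq\Delta/n$. Put $t_0=|n^{-1}\sum_{l\geq3}\xi_l-1|$, for which $\E t_0^2\leq3D/n$. Then $nJ_{12}\leq\int\xi_1\xi_2(t_0+t_1+t_2)$. By \eqref{contr}, $\E(\int\xi_1\xi_2t_0)^2\leq3\int D^2/n$, and \eqref{cycle} bounds the other two terms. Thus $n^2\E J_{12}^2\leq C\Delta/n$.

\textit{Proof of ii.} With $y_i=\gamma(X_i)-\bar\gamma$, the function to be bounded is $S^{-1/2}\sum_i\xi_iy_i+(\sqrt S-\sqrt n)\bar\gamma$. Since $\E(\sqrt S-\sqrt n)^2\leq D$, the second term contributes at most $\int D\bar\gamma^2\leq\Delta^{1/2}|\gamma|_4^2$. The $\xi_iy_i$ are iid and centered, so on $\mathcal{B}^c$ the first term contributes at most $2\E\int\xi_1^2y_1^2\leq8\Delta^{1/2}|\gamma|_4^2$. On $\mathcal{B}$, its square is at most $\sum_i\xi_iy_i^2\leq S^{1/2}(\sum_i\xi_iy_i^4)^{1/2}$. By \eqref{bad}, this contributes at most $(32\Delta/n)^{1/2}(16n|\gamma|_4^4)^{1/2}$.

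\textit{Proof of iii.} Let $Z=\tr(\Lambda A^*A)=\int w\sum_i\sigma^2(X_i)\xi_i^2/S$, and let $Z'$ and $S'$ be $Z$ and $S$ computed without $X_n$. The Efron--Stein inequality gives $\Var Z\leq n\E(Z-Z')^2$. Moreover,
\[
|Z-Z'|\leq C\int\xi_n^2/S+C\int\xi_nH,\qquad H=\sum_{i<n}\xi_i^2/S'^2\leq1 .
\]
Both integrals are at most $1$, which gives the bound $Cn$. The first is at most $2\int\xi_n^2/n+2(J_{nn}+J_{nn}')$, whose mean square is at most $C\Delta/n^2$. For the second, $H\leq1\{S'<n/4\}+16\sum_{i<n}t_i^2$. The indicator contributes at most $C\Delta/n^2$, by \eqref{contr} and by \eqref{bad} for $n-1$ observations. The variables $\int\xi_nt_i^2$, $i<n$, are iid given $X_n$, and $t_i^2\leq\xi_it_i/n\leq\xi_i^2/n^2$. Therefore, by \eqref{contr} and \eqref{cycle},
\[
\E\Big(\sum_{i<n}\int\xi_nt_i^2\Big)^2\leq\frac1{n^2}\E\Big(\int\xi_nD\Big)^2+\frac1n\E\Big(\int\xi_n\xi_1t_1\Big)^2\leq\frac{2\Delta}{n^2}.\qedhere
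\]
\end{proof}

The next lemma is a version of the Lindeberg arguments in \cite{WX2022} and \cite{Huang2023}.

\begin{lem}[Gaussian replacement]
\label{le:lind}
Let $\eta_1,\ldots,\eta_n$ be iid centered vectors in a separable Hilbert space, with covariance $\Gamma$, and let $G\sim\mathcal{N}(0,\Gamma)$. Let $J$ be a self-adjoint operator and $y_0$ a vector. Assume $\|\Gamma\|_2,\|J\|,\|y_0\|\leq C_0$ and $\vartheta^2=\E\|\eta_1\|^4/n\leq1$. If $\chi(y)=\exp(\mathrm{i}\langle y+y_0,J(y+y_0)\rangle)$, then $|\E\chi(n^{-1/2}\sum_i\eta_i)-\E\chi(G)|\leq C\vartheta$, with $C$ depending only on $C_0$.
\end{lem}

\begin{proof}
Write $G$ as a normalized sum of $n$ independent copies of itself, and note that $\E\|G\|^4\leq3\E\|\eta_1\|^4$. For both samples, the diagonal part of the quadratic form has mean $\tr(J\Gamma)$ and variance at most $C\vartheta^2$. It can be replaced by its mean at a cost $C\vartheta$.

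Now exchange the vectors one at a time. The exponent depends on the exchanged vector $\eta$ only through the addend $U=2n^{-1/2}\langle J\eta,W\rangle$, where $W$ is $y_0$ plus $n^{-1/2}$ times the sum of the others. The first two conditional moments of $U$ agree for the two laws of $\eta$, so the exchange costs at most the sum of the two values of $\E|U|^3$. For either law, $\E U^2\leq C(\|\Gamma\|\|y_0\|^2+\|\Gamma\|_2^2)/n\leq C/n$. For unit $u$, $\E\langle u,W\rangle^4\leq C(\|y_0\|^4+\|\Gamma\|^2+\vartheta^2)\leq C$, so $\E U^4\leq C\vartheta^2/n$. Hence $\E|U|^3\leq C\vartheta/n$.
\end{proof}

\begin{lem}[Von Mises kernel]
\label{le:vm}
In the setting of Theorem~\ref{th:sharp}, with constants that depend on neither $q$ nor $h$:
\begin{enumerate}[label=\roman*.]
\item $\log(D^2/\nu^2)=q\,\Xi(a)+O(1)$, and $c\min(a^2,1)\leq\Xi(a)\leq4a^2$;
\item $\Upsilon(y):=\E[\xi_1(x)\min(\xi_1(x),y)]\geq c\min(y,\nu\sqrt y,D)$ for all $y>0$.
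\end{enumerate}
\end{lem}

\begin{proof}
Let $U=x^TX$, whose density is proportional to $(1-t^2)^{q/2-1}$. Let $K(\kappa)=\log\E e^{\kappa U}$, and let $\Prob_\kappa$ be the law tilted by $e^{\kappa U-K(\kappa)}$. With $\kappa=qa$,
\[
\xi_1(x)\stackrel{d}{=}e^{\kappa U-K(\kappa)},\qquad D=e^{K(2\kappa)-2K(\kappa)},\qquad \nu^2=\E e^{2K(\kappa\sqrt{2+2U})-4K(\kappa)}.
\]
From $z^2-z=a^2$ one gets $\ell'(a)=a/z(a)$, $a\ell'(a)-\ell(a)=\frac12\log z(a)$ and
\begin{equation}
\ell(a)=\max_{|t|<1}\big\{at+\tfrac12\log(1-t^2)\big\}=\min_{y>0}\tfrac12\big(a^2/y+y-1-\log y\big),\label{dual}
\end{equation}
with the maximum at $t=\ell'(a)$. The function $\ell'$ is concave on $[0,\infty)$, being the inverse of $t/(1-t^2)$.

The Bessel ratio in \eqref{amos} is $K'(\kappa)$, and its upper bound is $\ell'(\kappa/q)$. Their difference is at most $\frac12\kappa(q+1)(\kappa^2+q^2/4)^{-3/2}$. The Bessel recurrences give $K''=1-K'^2-qK'/\kappa$, which equals $(\ell'-K')(\ell'+K'+q/\kappa)$ with $\ell'=\ell'(\kappa/q)$. Hence, for every $\kappa>0$,
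\begin{equation}
0\leq q\ell(\kappa/q)-K(\kappa)\leq2,\qquad 0\leq\ell'(\kappa/q)-K'(\kappa)\leq\min(1,2/\kappa),\qquad \kappa K''(\kappa)\leq3.\label{Kbounds}
\end{equation}

\textit{Proof of i.} Let $\varphi(t)=2\ell(a\sqrt{2+2t})$. Then $\varphi'(t)=2a^2/z(a\sqrt{2+2t})$ and $-\varphi'(t)/(2+2t)\leq\varphi''(t)\leq0$. Let $\varphi_*$ be the maximum of $\varphi(t)+\frac12\log(1-t^2)$, attained at $t_0\in(0,1)$, and put $b=\varphi'(t_0)=t_0/(1-t_0^2)$. By \eqref{dual}, $t_0=\ell'(b)$ and $\varphi_*=\varphi(t_0)-bt_0+\ell(b)$. So, by \eqref{Kbounds},
\[
\E e^{q\varphi(U)}=e^{q\varphi_*+O(1)}\,\E_{qb}\,e^{q\{\varphi(U)-\varphi(t_0)-b(U-t_0)\}} .
\]
The last exponent is nonpositive, and it is at least $-Cqb(U-t_0)^2$ when $U\geq0$. Now $\Prob_{qb}\{U\geq0\}\geq\frac12$, and $\E_{qb}[qb(U-t_0)^2]\leq5$ by \eqref{Kbounds}. By Markov's inequality the last expectation lies in $[c,1]$. Therefore
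\[
\log\nu^2=q\{\varphi_*-4\ell(a)\}+O(1),\qquad \log D=q\{\ell(2a)-2\ell(a)\}+O(1).
\]
Since $\Xi(a)=2\ell(2a)-\varphi_*$, the first claim follows.

Next, the two formulas in \eqref{dual} give $\varphi_*\leq2a^2/y+y-1-\log y+\ell(2a^2/y)$ for all $y>0$. Take $y=2z-1=\sqrt{4a^2+1}$, where $z=z(a)$, and put $u=\frac12(1-1/y)$. Then $2a^2/y=z-1+u\leq a$ and $z/y=1-u$. As $u+\log(1-u)\leq0$,
\begin{equation}
\varphi_*\leq3(z-1)-\log z+\ell(a)=3\ell(a)+a\ell'(a).\label{key1}
\end{equation}
The concavity of $\ell'$ gives $2\ell(2a)-2\ell(a)\geq a\ell'(a)+a\ell'(2a)$. With \eqref{key1},
\begin{equation}
\Xi(a)\geq a\ell'(2a)-\ell(a)\geq\tfrac12\log z(a)\geq c\min(a^2,1).\label{key2}
\end{equation}
Finally, $\Xi(a)\leq2\ell(2a)\leq4a^2$.

\textit{Proof of ii.} If $q=1$, then \eqref{Kbounds} shows that $D$ and $\sup\xi_1=e^{a-K(a)}$ are both of order $(1+a)^{1/2}$. Hence $\Upsilon(y)\geq D\min(1,y/\sup\xi_1)\geq c\min(y,D)$.

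Let $q\geq2$. Each $\Prob_\kappa$ has a log-concave density, so it gives mass at least $1/e$ to each side of its mean $K'(\kappa)$ \citep[Lemma 5.4]{LV2007}. Put $y_j=\exp\{\kappa K'(j\kappa)-K(\kappa)\}$ for $j=1,2$, and $\xi=e^{\kappa U-K(\kappa)}$. Then
\[
\Upsilon(y)\geq y\,\Prob_\kappa\{\xi\geq y\}\geq y/e\quad(y\leq y_1),\qquad \Upsilon(y)\geq D\,\Prob_{2\kappa}\{\xi\leq y\}\geq D/e\quad(y\geq y_2).
\]
By \eqref{Kbounds}, inequality \eqref{key1} gives $\nu^2\leq Cy_1$, and \eqref{key2} gives $y_2\leq CD^2/\nu^2$. So $\Upsilon(y)\geq c\nu\sqrt y$ at $y=y_1$ and at $y=y_2$. Now $\Upsilon(e^u)$ is the integral over $t$ of a function that is log-concave in $(t,u)$, so it is log-concave in $u$ \citep{Prekopa1973}. The bound therefore holds on all of $[y_1,y_2]$.
\end{proof}

\end{document}
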